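# Envy Free Chain Store Pricing with Marketing Phases

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a chain store that commits to prices which vary over time as well as over its $n$ locations. Customers choose when and where to buy, and they discount the future at the same rate as the seller. With one store, such marketing phases are known to be worthless. We determine, up to constant factors, how much they can gain over the best static envy free prices in a chain. If every location has a store at no cost and a customer's valuation is a base value minus her travel distance, the worst-case gain is $\Theta(\log n/\log\log n)$. The upper bound holds in every metric and covers all menus of lotteries, and the lower bound holds on a line. In this version an optimal plan can be computed in polynomial time, although the problem is APX-hard with two prescribed phases. For general valuations and at most one group of identical customers per location, the worst-case gain is $\Theta(\sqrt n)$ without establishment costs and $\Theta(n)$ with them.

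## I. INTRODUCTION

Imagine a chain that sells one item in many towns and knows what the item is worth in each of them. It still cannot charge every town its full value, because a customer who finds her own store expensive will drive to a cheaper one. But the chain has a second instrument, which is time. It can announce that the low price in a poor town starts only next month. Richer neighbors lose more by waiting, so they may then stay at home and pay more. How much can such a calendar earn over the best fixed prices, and can the best calendar be computed?

Guruswami et al. [2] introduced the algorithmic study of envy free pricing. Chen, Ghosh and Vassilvitskii [3] solved the problem in polynomial time when there is a store at every location and the costs of buying elsewhere form a metric. Fazli, Nikparto and Saghaian [1] added establishment costs, so that some locations have no store. They treated the case of one common price, and they named different prices and marketing phases as directions for future work.

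We formalize phases by the standard model of Stokey [4], who showed that a committed seller in a single market gains nothing from them under common discounting. A delay acts like a probability of receiving the item, so her result also follows from the optimality of posted prices for one item [5], [6].

For several items, Briest et al. [7] observed that an optimal menu of lotteries is given by a linear program. They proved that its advantage over item prices is not bounded by any function of the number of items, and Hart and Nisan [8] showed this already for two items. Bounds are known when values are independent across items [9], or when customers may buy repeatedly [7], [10]. Neither condition holds here. Randomization also helps when buyers have private deadlines [11], and waiting helps when they have private costs of time [12]. Bérczi et al. [13] study envy free dynamic prices in a different model, with sequential arrivals.

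In this paper we find the order of the worst-case gain from phases in three versions of chain store pricing. As in [1], the table assumes at most one group of identical customers at each of the $n$ locations.

| Valuations | Establishment costs | Gain | Lower bound holds |
|---|---|---|---|
| metric | zero | $\Theta(\log n/\log\log n)$ | on a line |
| general | zero | $\Theta(\sqrt n)$ | on a star with stores only at its ends |
| general | arbitrary | $\Theta(n)$ | with equal costs |

The first row is our main result. Its upper bound allows any number of groups per location and any menu of lotteries. So metric substitutability alone makes item prices approximately optimal. If at most $T$ phases are allowed and base values differ by a factor of at most $H$, the worst-case gain in this row is
$$\Theta\Big(\min\Big\{T,\ \frac{\log n}{\log\log n},\ \sqrt{\log H}\Big\}\Big).$$
For the same version we give a polynomial time algorithm for unrestricted phases, and we prove APX-hardness for two prescribed phases.

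Two ingredients of the main upper bound come from metric embeddings: the radii used by Bourgain [14] and the harmonic sum of Fakcharoenphol, Rao and Talwar [15]. Section IV uses a price discounting argument usually attributed to Nisan (see [16]).

## II. OUR MODEL

There are $n$ locations, and a store at location $j$ costs $c_j\ge0$. Customers form finitely many groups. Group $g$ has $k_g$ members, each of whom wants one item and values it at $v_{g,j}$ if it is bought at $j$. Supply is unlimited.

A *plan* consists of a set $S$ of stores, discount factors $\beta_1,\dots,\beta_T\in(0,1]$, and prices $\pi_\tau:S\to[0,\infty]$ for each phase $\tau$. The seller selects the factors by selecting the dates of the phases, and commits to the plan in advance.

Buying at store $j$ in phase $\tau$ gives a customer utility $\beta_\tau(v_{g,j}-\pi_\tau(j))$ and gives the seller the payment $\beta_\tau\pi_\tau(j)$. Not buying gives both of them zero. Each customer takes an option of maximum utility, and ties are broken in favor of the seller. The profit is the total payment minus $\sum_{j\in S}c_j$.

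Let $\mathrm{OPT}_T$ be the supremum of the profit over plans with at most $T$ phases, and let $\mathrm{OPT}_\infty=\sup_T\mathrm{OPT}_T$. With one phase it is best to take $\beta_1=1$, so $\mathrm{OPT}_1$ is the static optimum with different prices. The *gain* is $\mathrm{OPT}_\infty/\mathrm{OPT}_1$.

Valuations are *metric* if there is a metric $d$ on the locations, each group has a location and a base value $v_g>0$, and
$$v_{g,j}=v_g-d(g,j).$$
Inside $d$ and inside price functions, a group stands for its location. We write $B(i,\rho)$ for the set of locations at distance at most $\rho$ from $i$. A function $p$ on the locations is *Lipschitz* if $|p(i)-p(j)|\le d(i,j)$ for all $i,j$.

A *lottery* has a price $z\ge0$ and supplies the item at $j$ with probability $x_j$, where $\sum_jx_j\le1$. Its utility is $\sum_jx_jv_{g,j}-z$. Every plan is a menu of lotteries: option $(\tau,j)$ has $x_j=\beta_\tau$ and $z=\beta_\tau\pi_\tau(j)$.

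## III. METRIC VALUATIONS-ZERO COSTS

In this section valuations are metric and all costs are zero. We first settle the complexity of finding a plan, and then turn to the gain.

Call vectors $(q,m)$, indexed by the groups, *feasible* if for all $g,h$
$$0\le q_g\le1,\qquad 0\le m_g\le q_gv_g,\qquad q_gv_g-m_g\ \ge\ q_h\big(v_g-d(g,h)\big)-m_h. \tag{1}$$
Their *revenue* is $\sum_gk_gm_g$.

**Lemma 3.1:** Every menu of lotteries yields a feasible pair with at least the same revenue. If the menu is a plan, each positive $q_g$ is one of its factors. Conversely, every feasible pair yields a plan with at least the same revenue, whose factors are the positive $q_g$.

*Proof:* Suppose $g$ chooses $(x,z)$, where not buying is the zero lottery. Put $q_g=\sum_jx_j$ and $m_g=z+\sum_jx_jd(g,j)\ge z$. Her utility is $q_gv_g-m_g\ge0$. By the triangle inequality, the choice of $h$ would give her at least $q_h(v_g-d(g,h))-m_h$. This proves (1).

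Conversely, for each $g$ with $q_g>0$, offer the price $m_g/q_g$ at her location in the phase with factor $q_g$. Make all other prices infinite. By (1), groups with the same location and factor have the same $m_g$, so this is well defined. Also by (1), the option intended for $g$ is a best one, so she pays at least $m_g$. ■

**Theorem 3.2:** Finding the best plan with the prescribed factors $1$ and $\frac12$ is APX-hard, even with one group per location.

*Proof:* Put $u_g=q_gv_g-m_g$ and $\gamma(g,h)=v_g-v_h-d(g,h)$. The last condition of (1) becomes
$$u_g\ge u_h+q_h\gamma(g,h). \tag{2}$$

We reduce from minimum vertex cover in cubic graphs, which is APX-hard [17]. Given such a graph $(U,E)$, orient its edges arbitrarily and create the following groups.

- For each $w\in U$, one customer $X_w$ of value $300$.
- For each $e\in E$, a group $A_e$ of $1000$ customers of value $300$, one customer $C_e$ of value $199$, and a group $B_e$ of two customers of value $100$.
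- A group $Z$ of $Y$ customers of value $100$, where $Y$ is the total value of all other customers.

For $e=(a,b)$ and $w\in U$, draw the labeled arcs
$$C_e\xrightarrow{1}B_e,\quad A_e\xrightarrow{1}C_e,\quad A_e\xrightarrow{1}Z,\quad X_a\xrightarrow{3}C_e,\quad X_b\xrightarrow{6}B_e,\quad X_w\xrightarrow{2}Z.$$
An arc from $g$ to $h$ is an undirected road whose length is $v_g-v_h$ minus its label. Let $d$ be the shortest path metric.

Every road has length at least $98$, and the labels on a directed path sum to at most $6$. Consider $v_g-v_h$ minus the length of a walk from $g$ to $h$. A forward arc contributes its label to this quantity, and a backward arc contributes at most $-196$. So for $g\ne h$, the number $\gamma(g,h)$ is the label sum of the directed path from $g$ to $h$ if there is one, and is at most $-184$ otherwise.

Let $R=100Y+299199|E|+298|U|$. Given a vertex cover $U'$, set $(q_{C_e},q_{B_e})=(1,0)$ if $a\in U'$, and $(\frac12,\frac12)$ otherwise. Call these two states *good*. Set all other $q_g$ to $1$. Put $u_Z=u_{B_e}=0$, $u_{C_e}=q_{B_e}$ and $u_{A_e}=1$. Put $u_{X_w}=3$ for $w\in U'$ and $u_{X_w}=2$ otherwise.

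Condition (2) holds on the six kinds of arcs and on the two kinds of paths of two arcs. For all other pairs $g\ne h$ its right side is at most $0$. The revenue is $R-|U'|\ge100Y$.

Conversely, take a feasible pair with all $q_g\in\{0,\frac12,1\}$. If $q_Z<1$, its revenue is at most $51Y$, so suppose $q_Z=1$. By (2), the three groups of an edge pay at most
$$1000\big(300-\max\{1,\ q_C+q_B,\ 2q_B\}\big)+199(q_C+q_B).$$
This is $299199$ in a good state, and it is smaller by at least $99$ in any other state. Moreover every $u_{X_w}\ge2$, and a good state forces $u_{X_a}\ge3$ or $u_{X_b}\ge3$.

Let $U'$ consist of all $w$ with $u_{X_w}\ge3$, together with one end of each edge whose state is not good. Then $U'$ is a vertex cover and the revenue is at most $R-|U'|$. Since $R=O(|U|)$ and every cover has at least $|U|/2$ vertices, this is an L-reduction. ■

The difficulty disappears when the seller may use any number of phases.

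**Theorem 3.3:** Algorithm 1 finds a plan of profit $\mathrm{OPT}_\infty$ in polynomial time. The plan has at most as many phases as there are groups, and no menu of lotteries earns more.

*Proof:* The conditions (1) are linear. Apply Lemma 3.1 in both directions. ■

---
**Algorithm 1** Pricing with phases for "Metric Valuations-Zero Costs"

1. Maximize $\sum_gk_gm_g$ subject to (1).
2. Create one phase for each distinct positive $q_g$, with that factor.
3. For each $g$ with $q_g>0$, post $m_g/q_g$ at her location in her phase. Make all other prices infinite.

---

To measure the gain we need the following description of static prices, which also underlies [3].

**Lemma 3.4:** $\mathrm{OPT}_1$ is the maximum of $\sum_{g:\,p(g)\le v_g}k_g\,p(g)$ over Lipschitz functions $p\ge0$.

*Proof:* Under Lipschitz prices, a customer's own store is a best store. Conversely, take any prices $\pi$ that are not all infinite. The function $p(i)=\min_j(\pi(j)+d(i,j))$ is Lipschitz. Group $g$ buys only if $p(g)\le v_g$, and then pays at most $p(g)$. ■

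We now show that the gain is unbounded.

**Theorem 3.5:** For every integer $t\ge2$ there is an instance on a line, with one group per location, such that $\mathrm{OPT}_{2t+1}\ge\frac t{80}\mathrm{OPT}_1$. It has at most $t^{4t+2}$ locations, and its base values differ by a factor of at most $16^{t^2}$.

*Proof:* The groups are the binary words of length less than $t^2$ with at most $2t$ ones. Write $|\sigma|_1$ for the number of ones in $\sigma$. Each word has a scale $a$ and a position $x$. The empty word has $a=1$ and $x=0$, and
$$a(\sigma0)=\frac{a(\sigma)}4,\quad x(\sigma0)=x(\sigma)+a(\sigma),\qquad a(\sigma1)=\frac{a(\sigma)}{4t},\quad x(\sigma1)=x(\sigma)+\frac{a(\sigma)}{4t}.$$
Words that start with $\sigma1$ lie at most $\frac73\cdot\frac{a(\sigma)}{4t}<\frac{a(\sigma)}2$ to the right of $\sigma$. Words that start with $\sigma0$ lie at least $a(\sigma)$ to its right. In particular, all positions are distinct.

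Consider a random infinite word whose letters are independently $1$ with probability $1/t$. Let $\mu(\sigma)$ be the probability that it starts with $\sigma$. Set
$$v_\sigma=t\,a(\sigma),\qquad k_\sigma=\lceil\mu(\sigma)/a(\sigma)\rceil.$$
Since $\mu(\sigma)/a(\sigma)\ge1$, we have $k_\sigma\le2\mu(\sigma)/a(\sigma)$. There are at most $t^2\cdot t^{4t}$ words, and the values differ by a factor of at most $4^{t^2}t^{2t}\le16^{t^2}$.

*A plan.* Put $q_\sigma=1-|\sigma|_1/(4t)\ge\frac12$ and $m_\sigma=a(\sigma)/4$. The first two conditions of (1) hold, and the third reads
$$\tfrac14a(g)\big(1+|g|_1-|h|_1\big)\ \le\ m_h+q_hd(g,h).$$
Let $z$ be the longest common prefix of two different words $g$ and $h$.

- Suppose $z=g$. If $h$ starts with $g1$, the left side is at most $0$. If $h$ starts with $g0$, the left side is at most $a(g)/4$, while $d(g,h)\ge a(g)$.
- Suppose $z\ne g$, and let $r=|g|_1-|z|_1$. Then $a(g)\le4^{-r}a(z)$, so the left side is at most $\frac14(1+r)4^{-r}a(z)\le a(z)/4$. If $h=z$, this equals $m_h$. Otherwise $d(g,h)\ge a(z)/2$.

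So the pair is feasible, and it uses at most $2t+1$ factors. By Markov's inequality, the groups of any one length have total $\mu$-measure at least $\frac12$. The revenue is therefore at least $t^2/8$.

*Static prices.* Let $p\ge0$ be Lipschitz and put $y(\sigma)=p(\sigma)/a(\sigma)$. Follow the prefixes of the random word for as long as they are groups. The revenue of $p$ is at most twice the expected sum of $y$ over those prefixes that have $y\le t$. The Lipschitz condition gives
$$y(\sigma0)\ge4y(\sigma)-4,\qquad y(\sigma1)\ge4t\,y(\sigma)-1.$$
We split the prefixes into three kinds.

- Prefixes with $y<1/t$ contribute at most $t$ in total.
- Once $y\ge2$, it at least doubles at every step. So prefixes with $2\le y\le t$ contribute at most $2t$.
- If a prefix with $1/t\le y<2$ is followed by a $1$, the next prefix has $y\ge3$ or is not a group. So at most one prefix of this kind is followed by a $1$. Hence their expected number is at most $t$, and their expected contribution is at most $2t$.

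Thus $\mathrm{OPT}_1\le10t$. ■

In the next step we prove a matching upper bound in every metric. Fix a feasible pair $(q,m)$ and let $V=\max_gv_g$. For each location $i$, let $M_i:[0,1]\to[0,\infty)$ be the lower convex envelope of the points
$$(0,0),\qquad(1,V),\qquad\big(q_h,\ m_h+q_hd(i,h)\big)\ \text{ for all groups }h.$$
It is convex, piecewise linear and nondecreasing, with $M_i(0)=0$. Let $P_i$ be its right derivative.

**Lemma 3.6:** For every $x\in[0,1]$, the function $i\mapsto M_i(x)$ is Lipschitz. If $g$ is located at $i$, then $M_i(q_g)=m_g$, and $P_i(x)\le v_g$ for all $x<q_g$.

*Proof:* Replacing $i$ by $j$ moves each defining point vertically by at most $d(i,j)$. This gives the first claim.

By (1), all defining points of $M_i$ lie on or above the line $x\mapsto m_g+v_g(x-q_g)$. The point of $g$ lies on it. So this line supports $M_i$ at $q_g$, which gives the second claim. ■

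We may ignore groups with $m_g=0$. For any other group $g$, located at $i$, define the interval
$$J_g=\{x\le q_g:\ M_i(x)\ge m_g/2\}.$$
The function $M_i$ increases by exactly $m_g/2$ over $J_g$.

Fix parameters $K>0$ and $L\ge2$. Call $g$ *slow* if $J_g$ has length at least $1/K$. Call it *expanding* if
$$|B(i,3v_g)|>L\,|B(i,m_g/32)|.$$
We use one family of static prices for the slow groups, a second for the expanding groups, and a third for the rest.

**Lemma 3.7:** The slow groups have $\sum k_gm_g\le2K\cdot\mathrm{OPT}_1$.

*Proof:* Choose $x$ uniformly from $[0,1]$ and post $p(i)=M_i(x)$. If $x\in J_g$, then $m_g/2\le p(g)\le m_g\le v_g$. So a slow customer pays at least $m_g/(2K)$ in expectation. ■

**Lemma 3.8:** The expanding groups have $\sum k_gm_g\le96\log_Ln\cdot\mathrm{OPT}_1$.

*Proof:* For each integer $1\le e\le\log_Ln$, let $\rho_e(i)$ be the least radius with $|B(i,\rho_e(i))|\ge L^e$. This function is Lipschitz.

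For an expanding group at $i$, some $e$ satisfies $|B(i,m_g/32)|<L^e\le|B(i,3v_g)|$. Then $m_g/96<\rho_e(i)/3\le v_g$. Add up the revenues of the price functions $\rho_e/3$. ■

**Lemma 3.9:** Let $K\ge64$ and $\Lambda=1+14(1+\ln n)/\sqrt K$. The groups that are neither slow nor expanding have $\sum k_gm_g\le64L\Lambda\cdot\mathrm{OPT}_1$.

*Proof:* Put $\kappa=K/32\ge2$. Call $(r,x)$ *steep* if $P_r(x)>0$ and $P_r(x)\ge\kappa M_r(x)$. For every location $r$ and every positive slope $P$ of $M_r$, define a *cone* and its weight by
$$\varphi_{r,P}(j)=\max\{0,\ P/2-d(r,j)\},\qquad \omega_{r,P}=\frac{\text{length of }\{x:(r,x)\text{ is steep and }P_r(x)=P\}}{|B(r,P)|}.$$
There are finitely many cones, and each is Lipschitz. Our price function will be the maximum of a random set of them.

*Step 1: at every location $i$, the cones that are positive at $i$ have total weight at most $\Lambda$.*

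Write $D_r=d(i,r)$. The total weight is obtained by summing over $r$, and integrating over $x$, the quantity $1/|B(r,P_r(x))|$ on the steep pairs with $P_r(x)>2D_r$.

First take the pairs with $D_r\le M_i(x)/2$. Here $M_r(x)\ge M_i(x)/2$, so $P_r(x)\ge M_i(x)$. Hence $B(r,P_r(x))$ contains $B(i,M_i(x)/2)$. The latter ball contains every $r$ under consideration. So the sum over $r$ is at most $1$ for each $x$, and these pairs contribute at most $1$.

For the other pairs, $M_r(x)<3D_r$ and $P_r(x)^2\ge2D_r\kappa M_r(x)$. For fixed $r$, substitute $y=M_r(x)$. The set of such $x$ then has length at most
$$\int_0^{3D_r}\frac{dy}{\sqrt{2D_r\kappa y}}=\sqrt{6/\kappa}\le\frac{14}{\sqrt K}.$$
Also $B(r,P_r(x))$ contains $B(i,D_r)$. Ordering the locations by their distance from $i$ shows that $\sum_r1/|B(i,D_r)|\le1+\ln n$. This completes Step 1.

*Step 2: if $g$ is located at $i$ and is neither slow nor expanding, then*
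$$\sum_{(r,P):\ 0<\varphi_{r,P}(i)\le v_g}\omega_{r,P}\,\varphi_{r,P}(i)\ \ge\ \frac{m_g}{16L}. \tag{3}$$

Write $m=m_g$ and $v=v_g$, and fix $r\in B(i,m/32)$. Over any interval, the increases of $M_r$ and $M_i$ differ by at most $m/16$. So $M_r$ increases by at least $7m/16$ over $J_g$. We remove two parts of $J_g$.

- The part where $P_r>2v$ is an interval, by convexity. If $M_r$ increases by $X$ there, then $M_i$ increases by at most $X/2$, by Lemma 3.6. Hence $X\le m/8$.
- On the part where $P_r<Km/16$, the increase of $M_r$ is at most $m/16$, because $g$ is not slow.

The remainder $J_{g,r}$ satisfies $\int_{J_{g,r}}P_r(x)\,dx\ge m/4$.

For $x\in J_{g,r}$ we have $M_r(x)\le2m$ and $P:=P_r(x)\ge2\kappa m$, so $(r,x)$ is steep. From $4m\le P\le2v$ we get $P/4\le\varphi_{r,P}(i)\le v$ and $B(r,P)\subseteq B(i,3v)$. Thus $r$ contributes at least $m/(16|B(i,3v)|)$ to the left side of (3). Summing over $r$, and using that $g$ is not expanding, proves (3).

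*Step 3: the prices.*

Select each cone independently with probability $\omega_{r,P}/(2\Lambda)$. Let $p$ be the maximum of the selected cones, or $0$ if there are none. It is Lipschitz.

Fix a cone that is positive at $i$. By Step 1 and the union bound, with probability at least $\omega_{r,P}/(4\Lambda)$ it is the only selected cone that is positive at $i$. These events are disjoint for different cones. By (3), each member of $g$ pays at least $m_g/(64L\Lambda)$ in expectation. ■

We can now state the main result.

**Theorem 3.10:** Let $n\ge3$, $H\ge2$ and $T\in\{1,2,\dots,\infty\}$. Consider the instances with metric valuations and zero costs that have at most $n$ locations, and whose base values differ by a factor of at most $H$. The supremum of $\mathrm{OPT}_T/\mathrm{OPT}_1$ over these instances is
$$\Theta\Big(\min\Big\{T,\ \frac{\log n}{\log\log n},\ \sqrt{\log H}\Big\}\Big),$$
with absolute constants. The lower bound holds on a line with one group per location. The upper bounds in $n$ and $H$ hold for every menu of lotteries.

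*Proof:* Let $\lambda=1+\ln n$, $K=64\lambda^{4/5}$ and $L=2\lambda^{1/5}$. By Lemmas 3.7–3.9, every feasible pair has revenue at most $\mathrm{OPT}_1$ times
$$2K+96\log_Ln+64L\Lambda=O\big(\lambda^{4/5}\big)+O\Big(\frac{\log n}{\log\log n}\Big).$$
By Lemma 3.1, this gives the bound in $n$.

For the bound in $H$, note that at most $\mathrm{OPT}_1/p$ customers have base value at least $p$. Integrating over $p$ gives $\sum_gk_gv_g\le(1+\ln H)\mathrm{OPT}_1$. Now take $K=\sqrt{1+\ln H}$. A group that is not slow has $m_g\le2v_g/K$, by Lemma 3.6. Together with Lemma 3.7, this bounds the revenue by $4K\cdot\mathrm{OPT}_1$.

For the bound in $T$, post the prices of a single phase as static prices. Every customer who chose that phase pays at least as much as before. So each phase earns at most $\mathrm{OPT}_1$.

For the lower bound, apply Theorem 3.5 with the largest $t$ such that $2t+1\le T$, $t^{4t+2}\le n$ and $16^{t^2}\le H$. If there is no such $t\ge2$, the minimum in the statement is bounded by a constant and the trivial ratio $1$ suffices. ■

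## IV. GENERAL VALUATIONS-ZERO COSTS

In this section the valuations are arbitrary and all costs are zero. This includes networks in which some locations have no store, since such a location can be given valuation $0$. Let
$$W=\sum_gk_g\max\{0,\ \max_jv_{g,j}\}$$
be the total value of the market. Up to a constant, phases earn at most the geometric mean of $W$ and the static optimum.

**Theorem 4.1:** With zero costs, $\mathrm{OPT}_\infty\le\sqrt{8\,W\cdot\mathrm{OPT}_1}$. In particular, if there are at most $n$ groups, then $\mathrm{OPT}_\infty\le\sqrt{8n}\cdot\mathrm{OPT}_1$.

*Proof:* Given a plan, let $N_j(x)=\min\{\beta_\tau\pi_\tau(j):\beta_\tau\ge x\}$, where an empty minimum is infinite. Choose $x$ uniformly from $(0,1]$ and post the static prices $N_j(x)/(2x)$.

Suppose that under the plan $g$ buys at $j$, with factor $q$, value $v=v_{g,j}$ and payment $m>0$. Her utility is $u=qv-m\ge0$. Consider $x=q-h$ with $0\le h<m/(2v)$. Then $x>0$ and $N_j(x)\le m$, so
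$$xv-N_j(x)/2\ \ge\ u+m/2-vh\ >\ 0.$$
Hence under the static prices she buys at some store $j'$, and
$$xv_{g,j'}-N_{j'}(x)/2\ \ge\ u+m/2-vh.$$
On the other hand, $xv_{g,j'}-N_{j'}(x)\le u$, because $v_{g,j'}\ge0$ and no option of the plan gives her more than $u$. Subtracting, we find that she pays at least $N_{j'}(x)/2\ge m/2-vh$. Integrating over $h$, her expected payment is at least $m^2/(8v)$.

Summing over the paying groups gives $\sum km^2/v\le8\,\mathrm{OPT}_1$. Since $\sum kv\le W$, the Cauchy–Schwarz inequality proves the first claim. A common price can extract the whole value of any one group, so $W\le n\cdot\mathrm{OPT}_1$ when there are at most $n$ groups. ■

Missing stores alone are enough to attain this bound.

**Theorem 4.2:** For every $s\ge2$ there is a star network with $n=s^2+s$ locations and at most one group per location such that $\mathrm{OPT}_s\ge\frac s5\mathrm{OPT}_1$. Stores exist only at the $s$ ends of the star, they cost nothing, and valuations are base values minus distances.

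*Proof:* Let $R=s+1$ and $D=R^{s^2}$. The star has $s$ legs of length $D$. For $1\le j,\ell\le s$, put $w=w_{j,\ell}=R^{(\ell-1)s+j}$. Group $(j,\ell)$ has $D/w$ members. It lies on leg $j$ at distance $w/(2s)$ from the center, and its base value is $w+D-w/(2s)$. So it values store $j$ at $w$ and every other store at $(1-\frac1s)w$.

In phase $\ell$, use the factor $\beta_\ell=(1-\frac1s)^{s-\ell}$ and the price $w_{j,\ell}/s$ at store $j$. This option gives group $(j,\ell)$ utility $\beta_\ell(1-\frac1s)w$. Other stores in the same phase give no more, and neither do phases with a smaller index. All prices in phases with a larger index exceed $w$. The revenue is thus at least
$$D\sum_\ell\beta_\ell\ \ge\ (1-1/e)\,sD.$$

Now take static prices, and let $p$ be the lowest one. For any $y>0$, at most $\frac{R}{R-1}\cdot\frac Dy\le\frac{3D}{2y}$ customers have $w\ge y$. Every buyer has $w\ge p$, so charging each buyer $p$ accounts for at most $3D/2$.

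A customer accepts a surcharge $z>0$ over $p$ only if $w\ge sz$. So the surcharge at each store earns at most $3D/(2s)$. Hence $\mathrm{OPT}_1\le3D$, and $(1-1/e)/3>1/5$. ■

## V. GENERAL VALUATIONS-POSITIVE COSTS

We finally allow establishment costs, as in the general model of [1]. The upper bound is the one-store result of [4] applied to each store.

**Theorem 5.1:** For any valuations and costs, a plan that opens $s$ stores has profit at most $s\cdot\mathrm{OPT}_1$. Hence $\mathrm{OPT}_\infty\le n\cdot\mathrm{OPT}_1$.

*Proof:* Fix an open store $j$. Take the groups that buy there, and place them at a single location with base values $v_{g,j}$. Their factors and payments satisfy (1). Let $P$ be the slope function of Lemma 3.6 for this location.

Open only $j$, and post $P(x)$ for a uniform $x\in[0,1)$. Each of these customers pays at least $\int_0^{q_g}P(x)\,dx=m_g$ in expectation. So the revenue of $j$ under the plan, minus $c_j$, is at most $\mathrm{OPT}_1$. ■

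**Theorem 5.2:** For every $s\ge1$ there is an instance with general valuations, $n=3s$ locations, one group per location and equal costs, such that $\mathrm{OPT}_\infty\ge\frac n6\mathrm{OPT}_1>0$.

*Proof:* We use rational group sizes. Multiplying all sizes and costs by a common denominator makes the sizes integers.

Let $R=40\cdot2^s$, $Z=2sR$, $\ell_j=Z^{-j}$ and $h_j=Z^j$. Every store costs $R-1$. Only stores $1,\dots,s$ have positive value to anyone. Store $j$ has three groups of its own:

| Group | Size | Value at $j$ | Value at the other $s-1$ stores |
|---|---|---|---|
| rich | $R/h_j$ | $h_j$ | $3h_j/R$ |
| middle | $3/\ell_j$ | $2\ell_j$ | $2\ell_j$ |
| poor | $(R-3)/\ell_j-R/h_j$ | $\ell_j$ | $0$ |

*A plan.* Store $j$ makes two offers. The late offer has factor $2^{-j}$ and price $\ell_j$. The early offer has factor $1$ and price $h_j-2^{-j}(h_j-\ell_j)\ge h_j/2$.

The rich group gets $2^{-j}(h_j-\ell_j)\ge3h_j/R$ from either offer, so the early one is a best option. The middle group gets $2^{-j}\ell_j$ from the late offer. The only other offers it can afford are late offers of stores with a larger index, and they give no more. The poor group takes the late offer. These choices pay store $j$ exactly $R$, so the profit is at least $s$.

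*Static prices.* Call a store *profitable* if it earns more than $R-1$. Suppose store $j$ is profitable at price $p$.

The groups of other stores have total value at most $9s$ at $j$, so its own groups pay more than $R/2$. They pay at most $pR/\ell_j$ if $p\le\ell_j$, at most $6+pR/h_j$ if $\ell_j<p\le h_j$, and nothing if $p>h_j$. So the price is either *low*, with $\ell_j/2<p\le\ell_j$, or *high*, with $h_j/3<p\le h_j$.

At such a price, each group of another store either cannot afford the item or pays at most $R/Z$ in total. Together these groups pay at most $1$. Therefore the profit of $j$ is at most $2$, and its own groups must pay more than $R-2$. This has two consequences.

- A low store must keep its middle group.
- A high store must keep its rich group, while leaving each member utility less than $2h_j/R$.

Suppose two stores are profitable. The price ranges above are disjoint, so one of the two stores, say $j$, is strictly more expensive. If $j$ is low, its middle group prefers the other store. If $j$ is high, the other price is at most $h_j/Z\le h_j/R$, so the rich group of $j$ gets utility at least $2h_j/R$ there. Both cases are contradictions.

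Hence at most one store is profitable and $\mathrm{OPT}_1\le2$. By Theorem 5.1, $\mathrm{OPT}_1\ge1$. ■

## VI. CONCLUSION

Under commitment and common discounting, marketing phases are useless for one store but can be valuable for a chain. With metric valuations and a free store at every location, the worst-case gain is $\Theta(\log n/\log\log n)$, and an optimal plan can be found in polynomial time. With general valuations and at most one group per location, the worst-case gain is $\Theta(\sqrt n)$ without establishment costs and $\Theta(n)$ with them.

Our algorithm does not choose which stores to open when costs are positive. It also remains open to find the leading constant in Theorem 3.10, and the best approximation ratio for a prescribed set of phases.
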